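\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Decentralized Convex Learning with Lazy and Smoothed Dual Gradients: Fewer Than $d$ Messages per Worker}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
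This paper studies how many messages $n$ networked workers need to minimize a sum of arbitrary convex losses in $d$ variables to high accuracy. Lazy dual methods such as DLAG skip messages that carry little news, but their guarantees grow with the condition number. To our knowledge, the best guarantee free of the condition number has been that of cutting-plane methods, $\tO(d)$ vectors per worker. We show that laziness improves on it by a power of $d$. On a network of diameter $D$, our method sends $\tO(D(n\sqrt d+\sqrt n\,d^{3/2}))$ vectors with logarithmically many bits per entry. This is $\tO(\sqrt d)$ per worker on a well-connected network with $n\ge d^2$. It needs no smoothness, strong convexity, or similarity of the data. The method uses entropically smoothed dual gradients, and short random sketches reveal which workers must be contacted. We also prove that every protocol with messages of polynomial length needs $\tilde\Omega(d^{1/3})$ messages per worker, whatever it computes locally. On a shared channel this obstacle disappears: a deterministic lazy rule needs $\tO(n+d)$ messages in total and keeps the $\tO(d)$ iterations of cutting-plane methods.
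\end{abstract}

\section{Introduction}

Let $n\ge2$ workers sit at the nodes of a connected network $\mathcal G$, and let worker $i$ hold a private convex loss $f_i$. Their common task is
\begin{equation}\label{eq:problem}
\mathop{\mathrm{minimize}}_{\theta\in\X}\ f(\theta):=\sum_{i=1}^n f_i(\theta),\qquad \X:=[-1,1]^d .
\end{equation}
Workers compute on their own and send messages to their neighbors. A message carries about one vector of $\R^d$, and the cost of a method is the total number of messages.

For smooth and strongly convex losses, the dual methods SSDA and MSDA \cite{scaman} take an optimal number of rounds, with every link active in every round. Liu, Sun and Yin \cite{dlag} showed that many of these messages can be dropped. Their method DLAG uses approximate dual gradients, and a worker stays silent while its last report is still adequate. The saving they prove comes from unequal strong convexity constants, and the bound remains proportional to the square root of the condition number $\kappa$.

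This leaves a basic question: how much can laziness save when nothing is assumed beyond convexity? For nonsmooth or badly conditioned losses, the benchmark is a cutting-plane method. It takes $\tO(d)$ iterations and collects a subgradient from every worker in each, so it sends $\tO(nd)$ messages. This approach goes back to Tsitsiklis and Luo \cite{tl}.

We show that the typical worker can be consulted far fewer than $d$ times. The reason is geometric. If each conjugate $f_i^*$ is replaced by a log-partition function, the solutions of the smoothed problems form a path to an optimum of \eqref{eq:problem}. Each worker measures motion along this path in its own norm, and its last report stays accurate for about one unit of motion. The average worker sees only $\tO(\sqrt d)$ units in total. Two difficulties remain. A worker's norm is a $d\times d$ matrix, and sending it once already costs $d$ messages. Also, a worker cannot notice that its report is stale unless it receives the current iterate, which is itself a message. We overcome both with random sketches that are discarded whenever their owner is contacted.

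\subsection{Prior art}

\subsubsection{Related work}
The round complexity of MSDA can be attained with primal gradients alone \cite{kovalev}. Recent work treats nonuniform strong convexity \cite{yarmoshik} and limited bandwidth \cite{tyurin}. The bounds in this line depend polynomially on the conditioning or on the accuracy.

For general convex losses, \cite{tl} gives two-party bounds of $\tilde\Omega(d)$ and $\tO(d^2)$ bits. The lower bound extends to $\tilde\Omega(nd)$ bits for $n$ workers \cite{korhonen}, which is one vector per worker. Improving on \cite{vww}, Ghadiri et al.\ \cite{ghadiri} use block leverage scores to solve least squares with $\tO(nd+d^2)$ bits. They also solve linear programs in $d$ variables with $\tO(nd^{3/2}+d^2)$ bits, given polynomially bounded conditioning. That result is the closest to our Theorem~\ref{thm:lep}. It does not cover \eqref{eq:problem}, whose linear programming approximation has $n+d$ variables and in general exponentially many constraints. For sums of general convex functions, \cite{dong} and \cite{ghadiri} use $\tO(\sum_i d_i)$ subgradients and $\tO(\sum_i d_i^2)$ bits on a shared channel, where $f_i$ depends on $d_i$ coordinates. When all $d_i=d$, this is again $\tO(nd)$ vectors.

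Several of our ideas are borrowed. Our smoothing comes from the entropic barrier \cite{bubeck}, and barriers were used in dual decomposition in \cite{necoara}. Updating few blocks per interior-point step is the basis of \cite{cls,lsz}. Sketches that detect large changes, and sampled Newton steps whose infeasibility is repaired later, appear in \cite{blss,matching}. Those algorithms run on one machine that can read all the data, and their blocks have small dimension. Our update of stale reports has the form of the estimator in \cite{dashapp}.

Our shared-channel method keeps one cutting-plane model per worker, as in \cite{birge}, and queries the mean of an exponential measure, as in \cite{dong}. Our lower bound combines pointer chasing \cite{nw} with a chain whose links have hidden owners \cite{carmon}. The exponent $1/3$ also appears in Nemirovski's bound for parallel oracles \cite{nemirovski}. The results of \cite{carmon,nemirovski} restrict how the functions are accessed, while ours restricts only the length of messages and the running time.

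\subsubsection{Other efforts to save communication}
Lazy aggregation, with rules checked by either the workers or a server, was introduced in \cite{lag}. Event-triggered gossip remains an active subject \cite{zhai}. Another approach assumes that the data are randomly allocated or statistically similar \cite{dsvrg,spag}. We make no such assumption.

\subsection{Our contributions}

We prove three results; see also Table~\ref{tab}.
\begin{enumerate}
\item \emph{Lazy Entropic Path following} (LEP) solves \eqref{eq:problem} with $\tO(D(n\sqrt d+\sqrt n\,d^{3/2}))$ messages. On networks of logarithmic diameter, such as stars, hypercubes and expanders, it improves on cutting planes by the factor $\min\{\sqrt d,\sqrt{n/d}\}$, up to logarithms.
\item On every network, any randomized protocol with messages of polynomial length needs $\tilde\Omega(nd^{1/3})$ messages. So a power of $d$ per worker is unavoidable. We do not close the gap between the exponents $1/3$ and $1/2$.
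\item When everyone overhears every message, \emph{Lazy Entropic Cuts} (LEC) needs $\tO(n+d)$ messages and $\tO(d)$ iterations. The message count is optimal up to a logarithm for $n\ge d$.
\end{enumerate}

\begin{table*}[t]
\centering
\begin{tabular}{l|l|l|l}
\hline
Method & Losses & Channel & Messages\\ \hline\hline
MSDA \cite{scaman}, MDLAG \cite{dlag} & smooth, strongly convex & links & $\tO(|\mathcal E|\sqrt{\kappa/\zeta})$\\
DLAG \cite{dlag} & smooth, strongly convex & links & $\tO(q|\mathcal E|\sqrt{\kappa/\zeta})$\\
Katyusha \cite{katyusha}, run by one worker & smooth, strongly convex & links & $\tO(D(n+\sqrt{n\kappa}))$\\
Cutting planes on a spanning tree & convex & links & $\tO(nd)$\\ \hline
LEP (Theorem~\ref{thm:lep}) & convex & links & $\tO(D(n\sqrt d+\sqrt n\,d^{3/2}))$\\
Any protocol (Theorem~\ref{thm:lower}) & convex & links & $\tilde\Omega(nd^{1/3})$\\
LEC (Theorem~\ref{thm:lec}) & convex & shared & $\tO(n+d)$\\ \hline
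\end{tabular}
\caption{Message complexities. The network has $|\mathcal E|$ edges, diameter $D$ and normalized eigengap $\zeta$. The factor $q$ depends on the spread of the local strong convexity constants.}
\label{tab}
\end{table*}

\section{Notation and assumptions}

We write $f^\star=\min_\X f$ and call $x\in\X$ an $\eps$-solution if $f(x)\le f^\star+\eps$. The accuracy $\eps$ and the failure probability $\omega$ lie in $(0,1/2]$, and
\[
\Lambda:=\log\frac{nd}{\eps\omega}.
\]
The symbols $\tO$ and $\tilde\Omega$ hide powers of $\Lambda$, and $\sd$ denotes standard deviation. A matrix $A$ is \emph{within a factor} $r$ of $B$ if $r^{-1}B\preceq A\preceq rB$; we use the same phrase for numbers.

\begin{assumption}\label{as:f}
Each $f_i$ is convex on $\X$, is $1$-Lipschitz in the $\ell_\infty$ norm, and satisfies $f_i(0)=0$.
\end{assumption}

Other Lipschitz constants and box sizes only rescale $\eps$, so they enter our upper bounds through $\Lambda$.

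\begin{assumption}\label{as:net}
The network is connected, has diameter $D$, and is known to the workers. In our algorithms a message has $\cO(d\Lambda)$ bits. Sending it across one edge costs one unit. Local computation is exact and free.
\end{assumption}

Free local computation plays the role of the dual gradient oracle in \cite{scaman}. The bound on bits prevents a worker from encoding its loss in the digits of a real number. We also consider a \emph{shared channel}, where a message is heard by all workers and costs one unit.

\begin{definition}
A \emph{sketch of size $r$} of a positive definite matrix $A$ consists of independent vectors $z_1,\dots,z_r\sim N(0,A)$. We identify it with the matrix $r^{-1}\sum_j z_jz_j^T$.
\end{definition}

We use the following known facts on log-concave measures.

\begin{proposition}\label{prop:lc}
Let $W$ be convex and continuous on $\X$. Let $\theta$ have density proportional to $e^{-W}$ on $\X$, with mean $x$ and covariance $\Sigma$.
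\begin{enumerate}
\item[(a)] $\E W(\theta)\le\min W+d$ and $\Var W(\theta)\le d$ \cite{bm,fmw}.
\item[(b)] Every closed half-space containing $x$ has probability at least $1/e$ \cite{lv}.
\item[(c)] There is a universal $c_0\in(0,1]$ such that $\E e^{|\ip{w,\theta-x}|}\le2$ whenever $w^T\Sigma w\le c_0^2$ \cite{lv}.
\end{enumerate}
\end{proposition}

With $c_1:=5/c_0^2$, part (c) implies
\begin{equation}\label{eq:kurt}
\E\ip{w,\theta-x}^4\le c_1^2\,(w^T\Sigma w)^2\quad\text{for all }w.
\end{equation}

\section{Proposed algorithms}

LEP (Algorithm~\ref{alg:lep}) is coordinated by an arbitrary worker, the \emph{leader}, which reaches the others along shortest paths. It has three ingredients.

\textbf{Smoothing the Dual Gradients.} A dual gradient at the price $y$ is a maximizer of $\ip{y,\theta}-f_i(\theta)$. For $t>0$ we replace it by the mean of the distribution
\[
\nu_{i,t,y}(d\theta)\ \propto\ e^{t(\ip{y,\theta}-f_i(\theta))}\,d\theta\quad\text{on }\X .
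\]
This mean is the gradient of the smoothed conjugate $t^{-1}\log\int_\X e^{t(\ip{y,\theta}-f_i(\theta))}d\theta$. As a function of $y$, it is a smooth bijection from $\R^d$ onto the interior of $\X$ \cite{wj}. Let $g_i(x,t)$ be the price at which the mean equals $x$, and let $\Sigma_i(x,t)$ be the covariance at that price. Then
\[
H_i(x,t):=\partial_x g_i(x,t)=\big(t\,\Sigma_i(x,t)\big)^{-1}.
\]
If the prices $g_i(x,t)$ sum to zero, then $x$ is an $(nd/t)$-solution by Proposition~\ref{prop:lc}(a). The leader stores approximate prices $y_i$, raises $t$ slowly, and takes Newton steps that keep $\sum_i y_i$ near zero.

\textbf{Deciding Whom to Contact.} At a point $(x,t)$, put $H=\sum_iH_i$ and
\begin{align*}
\|u\|_i^2&=t\,u^TH_iu, & \|y\|_{i*}^2&=t\,y^TH_i^{-1}y,\\
\sigma_i&=\tr(H^{-1}H_i), & \|y\|_*^2&=t\,y^TH^{-1}y .
\end{align*}
A step moves $x$ by $u$ and multiplies $t$ by $e^{s/\sqrt d}$. Worker $i$ matters if its \emph{activity} $a_i:=\|u\|_i+s$ or its \emph{leverage} $\sigma_i$ is large. The leader estimates both from a sketch $S_i$ received at the last contact. It then contacts the worker with probability proportional to the sum of the two estimates. The activities will add up to $\cO(\sqrt n)$ and the leverages add up to $d$, so most workers are left alone when $n\gg d$.

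\textbf{Correcting Stale Prices.} The change reported by a contacted worker is divided by the contact probability. Each stored price therefore follows the true one in expectation. A damping term proportional to the worker's own activity keeps the noise from accumulating.

The parameters are
\[
C=4c_1+4,\quad \delta=\frac{c_0}{1000\,C},\quad s=\frac{\delta}{20\sqrt n},\quad t_0=\frac sC,
\]
and $K=\lceil C'\Lambda\rceil$ for a large universal constant $C'$. The leader rounds $u$, and the workers round their replies, to a fixed grid of mesh $e^{-\Theta(\Lambda)}$.

\begin{algorithm}[t]
\caption{Lazy Entropic Path following (LEP)}
\label{alg:lep}
\textbf{Input:} $x=0$, $t=t_0$, $\tilde H=(3n/t_0)I$. Each worker sends $y_i=g_i(0,t_0)$ and a sketch $S_i$ of $H_i(0,t_0)$ of size $K$.\\
\textbf{Output:} $x$.
\begin{algorithmic}[1]
\WHILE{$t<3nd/\eps$}
\STATE $u\leftarrow-\tilde H^{-1}\sum_iy_i$;
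\STATE $x^+\leftarrow x+u$, \ $t^+\leftarrow te^{s/\sqrt d}$, \ $\tilde H^+\leftarrow0$;
\FOR{each $i$, independently}
\STATE $\hat a_i\leftarrow(t\,u^TS_iu)^{1/2}+s$, \ $\hat\sigma_i\leftarrow\tr(\tilde H^{-1}S_i)$;
\STATE $q_i\leftarrow K(\hat a_i+\hat\sigma_i)$, \ $p_i\leftarrow\min\{1,q_i\}$;
\STATE Draw $\chi_i\sim\mathrm{Bernoulli}(p_i)$;
\IF{$\chi_i=1$}
\STATE Send $x$, $x^+$, $\lceil q_i\rceil$ and the iteration number to worker $i$;
\STATE Receive $g_i=g_i(x,t)$ and $g_i^+=g_i(x^+,t^+)$;
\STATE Receive two independent sketches of $H_i(x^+,t^+)$: a new $S_i$ of size $K$, and $S_i'$ of size $\lceil q_i\rceil$;
\STATE $y_i\leftarrow y_i+p_i^{-1}\big(g_i^+-g_i+3C\hat a_i(g_i-y_i)\big)$;
\STATE $\tilde H^+\leftarrow\tilde H^++S_i'/p_i$;
\ENDIF
\ENDFOR
\STATE $(x,t,\tilde H)\leftarrow(x^+,t^+,\tilde H^+)$;
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{remark}
A sketch of size $K\ll d$ is blind in most directions, so the iterates must not adapt to it. In LEP, $S_i$ affects nothing until worker $i$ is contacted, and at that moment it is replaced. The matrix $\tilde H$ is built from separate sketches.
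\end{remark}

On a shared channel every worker knows the iterate, so it can test its own report. LEC (Algorithm~\ref{alg:lec}) needs no leader and uses only values and subgradients of the losses. The broadcasts of worker $i$ define a public lower model $m_i\le f_i$. The worker stays silent unless the model error exceeds a threshold. That threshold includes a term $J_i$ that measures the curvature of its own model near the iterate. The affine function in line 3 is obtained by rounding a linearization of $f_i$ at $x$ and lowering it slightly, so it fits in one message.

\begin{algorithm}[t]
\caption{Lazy Entropic Cuts (LEC)}
\label{alg:lec}
\textbf{Input:} $m_i\equiv-1$ for all $i$, $\tau=2n$, $b=\lceil n/d\rceil$.
\begin{algorithmic}[1]
\LOOP
\STATE Let $\theta$ have density $\propto e^{-\sum_im_i/\tau}$ on $\X$. Set $x=\E\theta$ and $J_i=\E m_i(\theta)-m_i(x)$;
\STATE Worker $i$ picks an affine $\ell_i\le f_i$ with $\ell_i(x)\ge f_i(x)-\tau/b$, and sets $e_i=\ell_i(x)-m_i(x)-6J_i$;
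\STATE For $i=1,\dots,n$ in turn, worker $i$ broadcasts $\ell_i$ if $e_i\ge\tau/b$ and fewer than $b$ workers have spoken in this iteration. Let $\mathcal S$ be the set of speakers;
\STATE $m_i\leftarrow\max\{m_i,\ell_i\}$ for $i\in\mathcal S$;
\IF{$\sum_{i\in\mathcal S}e_i<\tau$}
\STATE If $9d\tau\le\eps$, output $x$ and stop. Otherwise $\tau\leftarrow\tau/2$;
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Main theory}

We first show that a step of small activity changes a worker's price and norm only slightly, whatever its loss is. A superscript $+$ means evaluation at $(x^+,t^+)$, and norms are taken at $(x,t)$ unless stated otherwise.

\begin{lemma}[One step]\label{lem:step}
Let $x$ be interior to $\X$, let $s\ge0$, and suppose $a=\|u\|_i+s\le1/C$. Put $x^+=x+u$ and $t^+=te^{s/\sqrt d}$. Then $x^+$ is interior to $\X$, each of $H_i$, $tH_i$ and $tH_i^{-1}$ changes by at most a factor $e^{Ca}$, and
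\[
\|g_i^+-g_i-H_iu\|_{i*}\le Ca^2+2s .
\]
\end{lemma}

\begin{lemma}[The two ends of the path]\label{lem:ends}
\leavevmode
\begin{enumerate}
\item[(a)] If $t\le1/c_1$, then $\Sigma_i(0,t)$ is within a factor $e^{c_1t}$ of $I/3$, and $\|g_i(0,t)\|_{i*}\le2t$.
\item[(b)] If $\|y-g_i(x,t)\|_{i*}\le c_0$, then for all $\theta\in\X$,
\[
f_i(x)+\ip{y,\theta-x}\le f_i(\theta)+3d/t .
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Part (b) explains why laziness is possible: each stored price may be wrong by a constant in its own norm, regardless of $n$ and $d$.

\begin{theorem}[Communication complexity of LEP]\label{thm:lep}
Under Assumptions~\ref{as:f} and~\ref{as:net}, with probability at least $1-\omega$, LEP returns an $\eps$-solution after $\cO(\sqrt{nd}\log(nd/\eps))$ iterations and
\[
\cO\Big(D\,\big(n\sqrt d+\sqrt n\,d^{3/2}\big)\,\Lambda^3\Big)
\]
messages.
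\end{theorem}
\begin{proof}
See Appendix~\ref{app:lep}.
\end{proof}

\begin{corollary}
Let $n\ge d^2$, and suppose $\mathcal G$ has a gossip matrix with normalized eigengap $\zeta$. Then LEP sends $\tO(n\sqrt{d/\zeta})$ messages.
\end{corollary}
\begin{proof}
A gossip matrix $U$ is positive semidefinite, is supported on the edges and the diagonal, and has kernel spanned by $\mathbf 1$. A scaled Chebyshev polynomial $P$ of degree $\cO(\ze^{-1/2}\log n)$ has $P(0)=1$ and $|P|<1/n$ on the nonzero spectrum of $U$. All entries of $P(U)$ are then positive, so $D$ is at most this degree.
\end{proof}

This has the form of the bound for MSDA and MDLAG, with the dimension in place of the condition number. The next theorem shows that the dependence on $d$ cannot be removed.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $B\ge1$ and $\eps\le1/(32d)$. Consider a synchronous randomized protocol on any network, with arbitrary local computation, messages of at most $B$ bits, and at most $2^B$ rounds. Suppose that on every instance satisfying Assumption~\ref{as:f}, it sends at most $\mathcal C$ messages and worker $1$ outputs an $\eps$-solution with probability at least $2/3$. Then
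\[
\mathcal C\ \ge\ c\,n\Big(\frac{d}{\log(ndB)}\Big)^{1/3}-n .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The theorem allows event-triggered rules, signalling by silence, and messages that contain whole Hessians. It does not apply to a shared channel, where much less is needed.

\begin{theorem}[Communication complexity of LEC]\label{thm:lec}
Under Assumption~\ref{as:f}, LEC returns an $\eps$-solution after $\cO(d\log(nd/\eps))$ iterations and $\cO((n+d)\log(nd/\eps))$ broadcasts.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lec}.
\end{proof}

\begin{remark}
\leavevmode
\begin{enumerate}
\item The broadcast count alone also follows from running the center-of-gravity method on the epigraph formulation in $\R^{n+d}$, at the price of $\tO(n+d)$ iterations. LEC attains it without slowing down.
\item $\Omega(n)$ broadcasts are necessary when $\eps<1/(16n)$. Take $f_i(\theta)=(\theta_1^2-2z_i\theta_1)/4$ with uniform bits $z_i$, so that an $\eps$-solution determines $\sum_iz_i$. If worker $i\ne1$ is silent for both values of $z_i$, then worker $1$ errs for one of them. Success probability $2/3$ thus forces worker $i$ to speak with probability at least $1/6$.
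\end{enumerate}
\end{remark}

\section{Conclusions and future work}

Lazy communication yields a polynomial saving for arbitrary convex losses. On a large, well-connected network, the number of messages needed per worker lies between $d^{1/3}$ and $d^{1/2}$, up to logarithms. On a shared channel with $n\ge d$ it is logarithmic.

The exact exponent is open. So is the question whether the term $\sqrt n\,d^{3/2}$ can be reduced; as it stands, LEP gives no gain for $n\le d$. Our results concern communication only. Both methods integrate log-concave densities, and LEP uses a leader and takes more iterations than a cutting-plane method. A practical, leaderless version would be valuable.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:step} and~\ref{lem:ends}}\label{app:lemmas}

We drop the index $i$. Consider a smooth family of log-concave densities proportional to $e^{V_r}$ on $\X$, with means $x_r$ and covariances $\Sigma_r$. Put $Z=\partial_rV_r$. Differentiating under the integral gives $\dot x_r=\Cov(\theta,Z)$ and $w^T\dot\Sigma_rw=\Cov(\ip{w,\theta-x_r}^2,Z)$. By Cauchy--Schwarz and \eqref{eq:kurt},
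\begin{equation}\label{eq:cov}
|w^T\dot\Sigma_rw|\le c_1\sd(Z)\,w^T\Sigma_rw .
\end{equation}
Note also that $\|u\|^2=u^T\Sigma^{-1}u$ and $\|y\|_*=\sd(t\ip{y,\theta})$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $Y=1\pm\theta_j\ge0$. H\"older's inequality and \eqref{eq:kurt} give $\sd(Y)\le c_1\E|Y-\E Y|\le2c_1\E Y$. Hence
\[
|u_j|\le\|u\|\sd(\theta_j)\le2c_1a\,(1-|x_j|)<1-|x_j|,
\]
and $x^+$ is interior.

For $r\in[0,1]$ put $x_r=x+ru$, $t_r=te^{rs/\sqrt d}$, $g_r=g(x_r,t_r)$ and $V_r=t_r(\ip{g_r,\theta}-f(\theta))$. A subscript $r$ marks norms taken at $(x_r,t_r)$. Here $Z=t_r\ip{\dot g_r,\theta}+(s/\sqrt d)V_r$, so the identity $u=\Cov(\theta,Z)$ reads
\[
\dot g_r-H_ru=-(s/\sqrt d)\,H_r\Cov(\theta,V_r).
\]
We have $\|\Cov(\theta,V_r)\|_r\le\sd(V_r)\le\sqrt d$ by Proposition~\ref{prop:lc}(a). Therefore
\[
\|\dot g_r-H_ru\|_{*,r}\le s,\qquad \sd(Z)\le\|u\|_r+2s .
\]
As long as $\|u\|_r\le2\|u\|$, we have $\sd(Z)\le2a$, and \eqref{eq:cov} keeps $\Sigma_r$ within a factor $e^{2c_1a}$ of $\Sigma_0$. Since $e^{c_1a}<2$, this holds on all of $[0,1]$. Also $1\le t_r/t\le e^a$. So $H=(t\Sigma)^{-1}$, $tH=\Sigma^{-1}$ and $tH^{-1}=t^2\Sigma$ change by at most a factor $e^{(2c_1+2)a}=e^{Ca/2}$. Finally,
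\[
\|\dot g_r-H_0u\|_*\le(e^{Ca/2}-1)\|u\|+e^{Ca/4}s\le Ca^2+2s .
\]
Integrating over $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
(a) Put $G_t=t\,g(0,t)$ and $V_t=\ip{G_t,\theta}-tf(\theta)$. The family extends smoothly to $t=0$, where $G_0=0$ and $\Sigma_0=I/3$. The mean is constant, so $Z=\ip{\dot G_t,\theta}-f(\theta)$ is uncorrelated with $\theta$. Hence
\[
\Var Z+\dot G_t^T\Sigma_t\dot G_t=\Var f\le1 .
\]
The first claim follows from \eqref{eq:cov}. Then $\|g(0,t)\|_*=(G_t^T\Sigma_tG_t)^{1/2}\le te^{c_1t/2}\le2t$.

(b) Let $\nu$ and $\nu'$ be the distributions at the prices $g=g(x,t)$ and $y$. Put $w=t(y-g)$, so that $d\nu'/d\nu\propto e^{\ip{w,\theta-x}}$. By Proposition~\ref{prop:lc}(c),
\[
\E_{\nu'}(d\nu/d\nu')^2=\E_\nu e^{\ip{w,\theta-x}}\;\E_\nu e^{-\ip{w,\theta-x}}\le4 .
\]
Let $W=t(f-\ip{y,\cdot})$. Jensen's inequality, Cauchy--Schwarz and Proposition~\ref{prop:lc}(a) give
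\[
W(x)\le\E_\nu W\le\E_{\nu'}W+2\sd_{\nu'}(W)\le\min W+3d. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lep}}\label{app:lep}

We first analyze LEP without rounding, and leave slack that absorbs the rounding at the end. The loop has $R=\cO(\sqrt{nd}\log(nd/\eps))$ iterations. Below, $c$ denotes positive universal constants.

Cauchy--Schwarz and $H_i\preceq\min\{1,\sigma_i\}H$ give, for any vectors $w_i$ and $w$,
\begin{equation}\label{eq:norms}
\Big\|\sum_iw_i\Big\|_*^2\le\sum_i\|w_i\|_{i*}^2,\quad
\|w\|_*^2\le\min\{1,\sigma_i\}\|w\|_{i*}^2 .
\end{equation}

\subsubsection{Good states}
Put $\rho=\sum_iy_i$ and $v_i=y_i-g_i(x,t)$. Let $A_i$ be the sum of the activities $a_i$ over the iterations completed since $S_i$ was drawn. Call the state at the start of an iteration, or at termination, \emph{good} if the following hold for all $i$:
\begin{enumerate}
\item[(G1)] $\|\rho\|_*\le\delta$;
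\item[(G2)] $\|v_i\|_{i*}\le\delta$;
\item[(G3)] $(1-\delta)H\preceq\tilde H\preceq(1+\delta)H$;
\item[(G4)] $A_i\le1/(2C)$;
\item[(G5)] $\hat a_i$ is within a factor $3$ of $a_i$, and $\hat\sigma_i$ is within a factor $6$ of $\sigma_i$.
\end{enumerate}
Lemma~\ref{lem:ends}(a) and \eqref{eq:norms} give (G1)--(G4) initially. We stop the process at the first state that is not good, and bound the probability that each condition fails there.

In a good state, (G1) and (G3) give $(\sum_i\|u\|_i^2)^{1/2}\le2\delta$. Hence
\begin{equation}\label{eq:act}
\Big(\sum_ia_i^2\Big)^{1/2}\le3\delta .
\end{equation}
So Lemma~\ref{lem:step} applies to every worker, and the iteration is well defined. Put $\alpha_i=3C\hat a_i\in[Ca_i,9Ca_i]\subset[0,1]$ and
\[
\Delta_i=g_i^+-g_i-\alpha_iv_i,\qquad \xi_i=(\chi_i/p_i-1)\Delta_i .
\]
Line 12 gives
\begin{equation}\label{eq:rec}
v_i^+=(1-\alpha_i)v_i+\xi_i,\qquad \rho^+=\rho+\sum_i(\Delta_i+\xi_i).
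\end{equation}
By Lemma~\ref{lem:step}, (G2) and \eqref{eq:act},
\begin{equation}\label{eq:delta}
\|\Delta_i-H_iu\|_{i*}\le12C\delta a_i+3s,\qquad\|\Delta_i\|_{i*}\le4a_i .
\end{equation}
Given the past, the $\xi_i$ are independent and centered. If $p_i=1$ then $\xi_i=0$. Otherwise $p_i=q_i\ge K(a_i+\sigma_i)/6$. We will use $|\chi_i/p_i-1|\le1/p_i$ and $\E(\chi_i/p_i-1)^2\le1/p_i$.

\subsubsection{Condition (G1)}
Since $\rho=-\tilde Hu$,
\[
\rho^+=(H-\tilde H)u+\sum_i(\Delta_i-H_iu)+\sum_i\xi_i .
\]
By (G3) and \eqref{eq:norms}--\eqref{eq:delta}, the first two terms have total norm at most $2\delta^2+36C\delta^2+3s\sqrt n\le\delta/5$. For the third term, \eqref{eq:norms} gives $\|\xi_i\|_*\le24/K$ and
\[
\sum_i\E\|\xi_i\|_*^2\le\sum_{i:\,p_i<1}\frac{16\sigma_ia_i^2}{p_i}\le\frac{864\,\delta^2}{K}.
\]
By Bernstein's inequality \cite[Theorem 1.6]{tropp}, its norm exceeds $\delta/4$ with probability at most $(d+1)e^{-cK}$. Passing to the norm at $(x^+,t^+)$ costs a factor less than $2$, so (G1) is otherwise preserved.

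\subsubsection{Condition (G2)}
Fix $i$ and drop the index. Write $|\cdot|$ for the worker's dual norm at $(x^+,t^+)$, and put $z=\|v\|_{i*}^2\le1$. Lemma~\ref{lem:step} and \eqref{eq:delta} give $|\Delta|\le5a$ and
\begin{gather*}
|(1-\alpha)v|^2\le e^{-2Ca}e^{Ca}z\le(1-a)z,\\
|\xi|\le30/K,\qquad\E|\xi|^2\le150a/K .
\end{gather*}
Put $\lambda=K/2400$ and $X=\lambda(|v^+|^2-|(1-\alpha)v|^2)$. Then $|X|\le\lambda(2\sqrt z\,|\xi|+|\xi|^2)\le1$. Moreover $\E X=\lambda\E|\xi|^2\le a/16$ and $\E X^2\le(8\lambda z+1)a/16$. Since $e^X\le1+X+X^2$,
\[
\E e^{\lambda|v^+|^2}\le e^{\lambda z}\,e^{a(1/8-\lambda z/2)}\le e^{\lambda z}+1 .
\]
For the last step, treat $\lambda z\ge1/4$ and $\lambda z<1/4$ separately. The stopped value of $e^{\lambda z}$ thus has mean at most $R+1$. By Markov's inequality, (G2) fails with probability at most $n(R+1)e^{-\lambda\delta^2}$.

\subsubsection{Condition (G3)}
Put $r_i=\lceil q_i\rceil$ and $\Gamma_i=(H^+)^{-1/2}H_i^+(H^+)^{-1/2}$. The matrix $(H^+)^{-1/2}\tilde H^+(H^+)^{-1/2}$ is a sum that contains, for each $i$, exactly $r_i$ terms
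\[
X=\frac{\chi_i}{p_ir_i}\,ww^T,\qquad w\sim N(0,\Gamma_i).
\]
All terms are independent, because $r_i>1$ implies $p_i=1$. Their means sum to $I$. We have $\tr\Gamma_i\le2\sigma_i$ and $p_ir_i\ge q_i\ge K\sigma_i/6$, so $\tr\Gamma_i/(p_ir_i)\le\varrho:=12/K$.

H\"older's and Minkowski's inequalities give $\E(ww^T)^j\preceq(2j-1)!!\,(\tr\Gamma_i)^{j-1}\Gamma_i$. Hence $\E X^j\preceq2^jj!\,\varrho^{j-1}\E X$. Summing the exponential series, for $|\beta|\le1/(4\varrho)$,
\[
\log\E e^{\beta X}\preceq\E e^{\beta X}-I\preceq(\beta+8\beta^2\varrho)\,\E X .
\]
For independent symmetric matrices $Y_l$, \cite[Theorem 3.6]{tropp} gives
\[
\Prob\Big(\lambda_{\max}\Big(\sum_lY_l\Big)\ge h\Big)\le e^{-h}\tr\exp\Big(\sum_l\log\E e^{Y_l}\Big).
\]
Apply this to the terms $\beta X$, with $\beta=\pm\delta/(32\varrho)$ and $h=\beta+|\beta|\delta/2$. It shows that (G3) holds in the next state, even with $\delta/2$ in place of $\delta$, except with probability $2de^{-cK}$.

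\subsubsection{Condition (G4)}
A contact resets $A_i$ to $0$, and otherwise $A_i$ grows by $a_i$. Since $1-p_i\le e^{-Ka_i/6}$, we get $\E e^{KA_i^+/6}\le e^{KA_i/6}+1$. As above, (G4) fails with probability at most $n(R+1)e^{-K/(12C)}$.

\subsubsection{Condition (G5)}
Let $S$ be a sketch of $\bar H$ of size $K$, and let $Q\succeq0$ be fixed. Then $\tr(QS)$ is a weighted sum of independent $\chi^2_1$ variables, and no weight exceeds $1/K$ of the total. By \cite[Lemma 1]{lm}, $\tr(QS)$ is within a factor $2$ of $\tr(Q\bar H)$, except with probability $2e^{-K/16}$.

We need this for $Q=uu^T$ and $Q=\tilde H^{-1}$, which are not fixed. Draw all randomness in advance, indexed by worker and iteration. Use uniform variables for the coins and standard Gaussian vectors for the sketches. Fix a worker $i$ and an iteration $k_0$, counting the initialization as one. Define a \emph{comparison run} that follows LEP through iteration $k_0$ and never contacts $i$ afterwards. It halts if a step is undefined.

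In the comparison run, all values of $u$ and $\tilde H$, and the sketched matrix $\bar H$, are independent of the Gaussian vectors used for $S_i$ in iteration $k_0$. So the bound above applies to each of its states. If the real run draws $S_i$ in iteration $k_0$, it has the same $u$ and $\tilde H$ as the comparison run in every state where this sketch is used. This includes the iteration in which $i$ is next contacted.

By a union bound, all uses of all sketches are accurate within a factor $2$, except with probability $4n(R+1)^2e^{-K/16}$. Under (G4), Lemma~\ref{lem:step} shows that the sketched matrix is within a factor $\sqrt e$ of the current $H_i$. Together with (G3), this gives (G5) with factors $2$ and $4$ in place of $3$ and $6$.

\subsubsection{Accuracy and cost}
In a good state put $y_i'=y_i-H_iH^{-1}\rho$. Then $\sum_iy_i'=0$, and $\|H_iH^{-1}\rho\|_{i*}\le\|\rho\|_*$. So
\begin{equation}\label{eq:cert}
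\|y_i'-g_i\|_{i*}\le3\delta\le c_0/2 .
\end{equation}
Summing Lemma~\ref{lem:ends}(b) over $i$ gives $f(x)\le f^\star+3nd/t$. At termination, $x$ is therefore an $\eps$-solution.

By (G5), \eqref{eq:act} and $\sum_i\sigma_i=d$, we have $\sum_iq_i\le\bar q:=6K(\sqrt n+d)$. By Chernoff's bound, an iteration contacts at most $2\bar q$ workers, except with probability $e^{-\bar q/3}$. A contact exchanges at most $K+6+q_i$ vectors, so an iteration exchanges $\cO(K^2(\sqrt n+d))$. The initialization takes $\cO(nK)$ vectors, and each vector crosses at most $D$ edges. Summing over the $R$ iterations gives the stated cost. For large $C'$, all the exceptional probabilities add up to at most $\omega/2$.

\subsubsection{Rounding}
Call a quantity \emph{moderate} if it is at most $e^{\cO(\Lambda)}$, with a constant that does not depend on the mesh. We claim that in a good state $\Sigma_i$, $\Sigma_i^{-1}$ and $g_i$ have moderate norms. Clearly $t$ and $1/t$ are moderate, and $\Sigma_i\preceq dI$.

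By \eqref{eq:cert} and Lemma~\ref{lem:ends}(b), $\|y_i'\|_1\le\ip{y_i',x}+2+3d/t$. Summing over $i$ gives $\sum_i\|y_i'\|_1\le n(2+3d/t)$. So the log-density of $\nu'=\nu_{i,t,y_i'}$ has a moderate Lipschitz constant $L$. The conditional density of one coordinate, given the others, is then at most $e(1+L)$. Every unit vector $w$ has a coordinate of size at least $d^{-1/2}$, so $\Var_{\nu'}\ip{w,\theta}\ge c/(d(1+L)^2)$.

Let $\nu=\nu_{i,t,g_i}$. By \eqref{eq:cert} and Proposition~\ref{prop:lc}(c), $\E_\nu(d\nu'/d\nu)^2\le2$. Cauchy--Schwarz and \eqref{eq:kurt} give $\Var_{\nu'}\ip{w,\theta}\le\sqrt2\,c_1w^T\Sigma_iw$. This bounds $\Sigma_i^{-1}$, and \eqref{eq:cert} then bounds $g_i$. The claim follows. Lemma~\ref{lem:step} extends it to $(x^+,t^+)$. Also $1/\sigma_i$ and $1/p_i\le1/s$ are moderate, and so are all Gaussian vectors, except with probability $\omega/2$.

Now round deterministically to a mesh $\eta$, and define $v_i$ and $\Delta_i$ with the rounded prices. The recursion \eqref{eq:rec} is unchanged, because a point $(x,t)$ always receives the same rounded price. Rounding changes $u$, $g_i$ and $g_i^+$ in their norms by at most a moderate multiple of $\eta$. The same is true of $\hat a_i$, $\hat\sigma_i^{1/2}$ and $(w^T\tilde H^+w)^{1/2}$ for unit $w$. For a small enough $\eta=e^{-\Theta(\Lambda)}$, these errors fit in the slack left in \eqref{eq:act}, \eqref{eq:delta}, \eqref{eq:cert} and the proofs of (G1), (G3) and (G5). Every transmitted number then has $\cO(\Lambda)$ bits. \hfill$\square$

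\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The notation introduced here is local to this subsection.

\subsubsection{Reduction to queries}
A \emph{query} selects one worker and returns an arbitrary function of its input with $B'=\cO(B+\log n)$ bits. A coordinator can simulate the protocol with $2\mathcal C+n+1$ queries as follows.

It asks every worker for the round, recipient and content of its next message, assuming that the worker receives nothing more. The earliest of these messages is really sent. The coordinator delivers it and repeats the question to its sender and its recipient. When no message is pending, one last query asks worker $1$ about its output.

Let $T=\lfloor c'(d/\log(ndB))^{1/3}\rfloor$ for a small universal $c'$. We may assume $T\ge1$. It suffices to show that $Q\le(n-1)T/20$ queries are not enough.

\subsubsection{The hard distribution}
Put $N=10^4T^4QB'$, $M=100nNT$ and $\eta=1/(32T)$. Let $u_0=1$, and let $u_1,\dots,u_T$ be independent uniform \emph{addresses} in $[M]$. Independently, let the \emph{owner} $o_1$ be uniform in $[n]$, and let $o_j$ be uniform in $[n]\setminus\{o_{j-1}\}$ for $2\le j\le T$. Write $Y$ for all the addresses and owners.

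Every worker receives $T$ lists, each of $N$ independent uniform pairs from $[M]^2$. To \emph{plant link $j$} means to overwrite a uniformly random entry in the $j$th list of worker $o_j$ with $(u_{j-1},u_j)$. Let $P_j$ be the distribution in which links $1,\dots,j$ are planted. The hard distribution is $P_T$.

By Hoeffding's inequality, for some $k=\cO(\eta^{-2}\log M)$ there are $z_1,\dots,z_M\in\{\pm1\}^k$ with $|\ip{z_u,z_{u'}}|\le\eta k$ whenever $u\ne u'$. Since $\log M=\cO(\log(ndB))$, we have $Tk\le d$ for small $c'$. Take disjoint blocks $\theta^1,\dots,\theta^T$ of $k$ coordinates each. Put $h_j(u)=\ip{z_u,\theta^j}/k$ for $j\ge1$, and $h_0(u)=\mathbf 1\{u=1\}$. Up to an additive constant, worker $i$ has the loss
\[
f_i(\theta)=\tfrac12\max_j\max_{(u,u')}\big(h_{j-1}(u)-h_j(u')-2\eta\big)_+ ,
\]
where $(u,u')$ ranges over its $j$th list. Assumption~\ref{as:f} holds.

With probability at least $0.99$, for every $j$, no unplanted pair in a $j$th list begins with $u_{j-1}$. In that case all the positive parts vanish at $\theta^j=z_{u_j}$. Since $\eps\le\eta$, every $\eps$-solution then satisfies $h_j(u_j)\ge h_{j-1}(u_{j-1})-4\eta$, and so $h_T(u_T)\ge7/8$. For $u\ne u'$,
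\[
h_T(u)+h_T(u')\le\|z_u+z_{u'}\|_1/k\le1+\eta .
\]
So an $\eps$-solution determines $u_T$. Let the last query return the decoded address modulo $100$. After fixing the protocol's randomness, we have a deterministic coordinator whose last answer equals $u_T\bmod100$ with $P_T$-probability at least $0.65$.

\subsubsection{A link stays hidden until its turn}
Put $s_0=0$. Let $s_j$ be the index of the first query to $o_j$ after query $s_{j-1}$, or $\infty$ if there is none. Let $\Pi_j$ be the sequence of answers received before query $s_j$. Let $\gamma_j$ be the total variation distance between the laws of $(Y,\Pi_j)$ under $P_{j-1}$ and under $P_j$. We claim that
\begin{equation}\label{eq:tv}
\gamma_1=0,\qquad\gamma_j\le\gamma_{j-1}+\sqrt{QB'/N}.
\end{equation}
The first statement holds because $\Pi_1$ contains no answer from $o_1$. Now let $j\ge2$.

Given $Y$, the workers' inputs are independent. A given sequence of answers occurs exactly when each input lies in a set determined by the queries to that worker and their answers. Let $\mathcal R$ be this set for worker $o_j$ and the sequence $\Pi_j$. The distributions $P_{j-1}$ and $P_j$ differ only at that worker. Hence
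\[
\gamma_j=\E_{P_{j-1}}(1-L)_+,\qquad L:=\frac{P_j(\mathcal R\mid Y)}{P_{j-1}(\mathcal R\mid Y)} .
\]
Because $o_j\ne o_{j-1}$, no query with index in $[s_{j-1},s_j)$ goes to $o_j$. So $(1-L)_+$ is a $[0,1]$-valued function of $(Y,\Pi_{j-1})$, and
\[
\gamma_j\le\gamma_{j-1}+\E_{P_{j-2}}(1-L)_+ .
\]

Work under $P_{j-2}$, and condition on all of $Y$ except the pair $e=(u_{j-1},u_j)$. This pair is uniform and independent of $\Pi_{j-1}$. The input of $o_j$ has the same law as under $P_{j-1}$. Let $e_1,\dots,e_N$ be its $j$th list. Overwriting $e_r$ with $e$ has the same effect as conditioning on $e_r=e$. By Bayes' rule and the independence of the workers,
\[
L=\frac1N\sum_{r=1}^NM^2\mu_r(e),
\]
where $\mu_r$ is the conditional law of $e_r$ given $\Pi_{j-1}$. So $\E(1-L)_+$ is at most the average over $r$ of the expected total variation distance between $\mu_r$ and the uniform law. The $e_r$ are independent, so their mutual informations with $\Pi_{j-1}$ add up to at most $QB'$. Pinsker's and Jensen's inequalities now give \eqref{eq:tv}.

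For $l\ge j$, the pair $(Y,\Pi_j)$ is a function of $(Y,\Pi_l)$. Its laws under $P_{j-1}$ and $P_T$ therefore differ by at most
\begin{equation}\label{eq:tv2}
\sum_{l\ge j}\gamma_l\le T^2\sqrt{QB'/N}=0.01 .
\end{equation}

\subsubsection{Each link costs many queries}
Let $F_j$ be the event that $s_j<\infty$ and $s_j-s_{j-1}\le(n-1)/10$. It is determined by $(Y,\Pi_j)$. Under $P_{j-1}$, given all answers and $o_1,\dots,o_{j-1}$, the owner $o_j$ is uniform on at least $n-1$ workers. So $P_{j-1}(F_j)\le0.1$, and \eqref{eq:tv2} gives $P_T(F_j)\le0.11$. If $s_T\le Q$, at least $T/2$ of the events $F_j$ occur. By Markov's inequality, $P_T(s_T<\infty)\le0.22$.

If $s_T=\infty$, then $\Pi_T$ contains all the answers. Under $P_{T-1}$ the answers are independent of $u_T$. By \eqref{eq:tv2}, the event that $s_T=\infty$ and the last answer equals $u_T\bmod100$ has $P_T$-probability at most $0.02$. The coordinator thus succeeds with probability at most $0.24<0.65$, a contradiction. \hfill$\square$

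\subsection{Proof of Theorem~\ref{thm:lec}}\label{app:lec}

Put $m=\sum_im_i\le f$. Each $J_i$ is nonnegative, and Proposition~\ref{prop:lc}(a) gives
\begin{equation}\label{eq:J}
m(x)+\sum_iJ_i=\E m(\theta)\le\min m+d\tau .
\end{equation}
In particular $\sum_iJ_i\le d\tau$. We track the potential
\[
\Phi=\log\Big(2^{-d}\int_\X e^{(f^\star-m(\theta))/\tau}\,d\theta\Big).
\]
Initially $\Phi\le1/2$. Shrinking $\X$ toward a minimizer by the factor $\tau/(2n)$ gives a set on which $m\le f\le f^\star+\tau$. Hence $\Phi\ge-1-d\log(2n/\tau)$ at all times.

\emph{Case 1: $\sum_{i\in\mathcal S}e_i\ge\tau$.} Subtract from $\sum_{i\in\mathcal S}m_i$ a supporting affine function at $x$, and call the difference $\psi\ge0$. Then $\E\psi(\theta)=J:=\sum_{i\in\mathcal S}J_i$. For some vector $w$, line 5 raises $m(\theta)$ by at least
\[
\sum_{i\in\mathcal S}(\ell_i-m_i)(\theta)=\sum_{i\in\mathcal S}e_i+6J+\ip{w,\theta-x}-\psi(\theta).
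\]
By Proposition~\ref{prop:lc}(b) and Markov's inequality, this is at least $\tau$ with probability at least $1/e-1/6>1/5$. So $e^\Phi$ is multiplied by at most $1-(1-1/e)/5<7/8$.

\emph{Case 2: $\sum_{i\in\mathcal S}e_i<\tau$.} Then $|\mathcal S|<b$, so every silent worker has $e_i<\tau/b$. By \eqref{eq:J} and $n/b\le d$,
\[
f(x)\le m(x)+6\sum_iJ_i+\tau+\frac{2n\tau}b\le\min m+9d\tau .
\]
Thus $x$ is a $9d\tau$-solution, which justifies the stopping rule. Also $f^\star-m\le9d\tau$ on $\X$, so halving $\tau$ raises $\Phi$ by at most $9d$.

Since $\tau\ge\eps/(18d)$ throughout, Case 2 occurs $\cO(\log(nd/\eps))$ times. By the lower bound on $\Phi$, Case 1 occurs $\cO(d\log(nd/\eps))$ times. Each iteration has at most $b\le1+n/d$ broadcasts. \hfill$\square$

\end{document}
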